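# Combining Single-family Guarantees for Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for algorithm configuration are usually proved for one family of parameters, with the others held fixed. We study what such bounds imply jointly. They do not allow the best configuration to be learned, even with two families. They do allow us to learn a configuration that no single family can improve by more than $\varepsilon$. If each of $n$ families has pseudo-dimension at most $d$, then $O((d\log(1/\varepsilon)+\log n)/\varepsilon^2)$ instances suffice, however the families interact. This is optimal up to the factor $\log(1/\varepsilon)$. For discrete families, we obtain the optimal bound up to a constant, improving the rate $\varepsilon^{-5/2}$ that follows from earlier work. In contrast, if each family only has Rademacher complexity $O(\sqrt{d/m})$ on $m$ instances, then $\Omega(d/\varepsilon^3)$ instances can be necessary.

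## 1 Introduction

An integer programming solver has parameters for branching, cut generation, presolving and much else. *Algorithm configuration* (AC) chooses them from data. Let $u(\theta,I)\in[0,1]$ be the cost of running configuration $\theta$ on instance $I$. A configurator receives $m$ independent instances from an unknown distribution $\mathcal D$ and seeks a configuration with small loss $l(\theta)=\mathbb E_{I\sim\mathcal D}[u(\theta,I)]$.

Learning theory says a good deal about one family of parameters at a time. Chen, Yao and Xia [1] point out that it offers no method for putting such results together, citing the bounds for branching [3] and cutting planes [4]. They avoid this obstacle by analyzing the stability of a particular configurator, whose greedy search they replace by sampling at a positive temperature. We ask about the obstacle itself:

*Suppose every family of parameters can be tuned from few instances while the others are fixed. What can be guaranteed when all of them are tuned together, and how many instances does it take?*

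Global optimality turns out to be impossible. The natural remaining goal is for all the single-family guarantees to hold *at the same configuration*, so that no change within one family lowers the true loss by more than $\varepsilon$. We call such a configuration *$\varepsilon$-locally optimal*. These one-exchange moves are the ones used by configurators such as ParamILS [8].

The difficulty is that tuning one family changes the problem faced by the others. A search may need about $1/\varepsilon$ moves, each chosen using the data. We show that the cost in instances is nevertheless essentially that of a single move.

### 1.1 Limitations of previous work

**Uniform convergence.** Data-driven algorithm design [2, 3, 4] bounds the pseudo-dimension of specific families. Joint bounds exist when the joint dependence on the parameters can be analyzed, for example for scoring rules in tree search [5] and for structured hyperparameter losses [6]. Each such bound requires its own structural analysis. For $n$ parameters with $K$ values each, a union bound gives a global optimum from $O(n\log K/\varepsilon^2)$ instances [7], which is linear in $n$. Work on population local minima, such as [15], assumes that the empirical loss is uniformly accurate. That assumption fails here.

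**Bounds on the generalization gap.** The bound of [1], and that of Harel et al. [14] for Markov chains with a Gibbs stationary law, compare the training and test loss of the output. They do not compare the output with other configurations.

**Hill climbing.** Greiner's PALO [9] finds local optima of an expected loss by drawing fresh instances for each move. This approach costs order $\varepsilon^{-3}$ instances. For finite neighborhoods, one can instead reuse a sample through a leaderboard mechanism. The Ladder [10] again gives $\varepsilon^{-3}$, and the Shaky Ladder [11] gives $\varepsilon^{-5/2}$. The latter is the best published rate we know, and recent descendants of the method [12, 13] retain it.

Table 1: Instances needed at constant confidence. The rows for [9, 10, 11] show what those methods yield for our problem.

| Reference | Assumption on each family | Optimality | Instances |
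|---|---|---|---|
| Liu et al. [7] | $K$ values | Global | $O(n\log K/\varepsilon^2)$ |
| Greiner [9] | Pseudo-dimension $d$, or Rademacher $O(\sqrt{d/m})$ | Local | $\tilde O((d+\log n)/\varepsilon^3)$ |
| Blum and Hardt [10] | $K$ values | Local | $\tilde O(\log(nK)/\varepsilon^3)$ |
| Hardt [11] | $K$ values | Local | $\tilde O(\log^{3/2}(nK)/\varepsilon^{5/2})$ |
| **Theorems 4 and 7** | $K$ values | Local | $\Theta(\log(nK)/\varepsilon^2)$ |
| **Theorem 5** | Pseudo-dimension $d$ | Local | $O((d\log\frac1\varepsilon+\log n)/\varepsilon^2)$ |
| **Theorem 8** | Rademacher $O(\sqrt{d/m})$ | Local | $\tilde\Theta(d/\varepsilon^3)$ for $n=2$ |

### 1.2 Our contributions

**Main results.** The answer depends on the form of the single-family guarantees.

**Theorem 1** (Informally, Theorems 5 and 8)**.** *If each of $n$ families has pseudo-dimension at most $d$ when the others are fixed, then an $\varepsilon$-locally optimal configuration can be learned from*

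$$O\left(\frac{d\log(1/\varepsilon)+\log n}{\varepsilon^2}\right)$$

*instances. If each family only has Rademacher complexity $O(\sqrt{d/m})$, then $\Omega(d/\varepsilon^3)$ instances can be necessary, already for $n=2$.*

For one family, both hypotheses give the same bound $O(d/\varepsilon^2)$. For two families, the first costs almost nothing more. Under the second, no method substantially improves on drawing a fresh sample for every move.

**Our techniques.** The configurator draws once from a Gibbs distribution. After averaging over training sets, the density of this draw ranks any two configurations as the true loss does, up to an error independent of the size of the space. A configuration with a much better neighbor is therefore exponentially less likely than that neighbor. No sequence of decisions is made, so no error accumulates over moves.

The Gibbs distribution is the exponential mechanism [16], whose stability is known to imply generalization [17]. Comparisons with its population version appear in localized PAC-Bayes theory [18]. Our contribution is to derive local optimality from such a comparison.

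We discretize continuous families with separate batches of instances, as in semi-private learning [19]. One small batch cannot serve all the exponentially many configurations that the sampler may choose. We use one batch per level of a search tree, and observe that the sampler's choice *within* a level does not depend on the batch that expands it. A depth penalty, in the manner of Ekeland's variational principle [20], limits the tree to $O(1/\varepsilon)$ levels.

The lower bound follows the plan of Hardt and Ullman [21], which is to identify training instances and then make them useless. The identification step is a Gaussian form of the memorization studied by Attias et al. [22]. Here the cost function is fixed in advance and known to the configurator.

### 1.3 Organization

Section 2 gives the definitions. Section 3 describes the configurators and states the bounds, and Section 4 discusses what remains open. Appendix A contains technical lemmas and the proof of Theorem 4. Appendix B proves Theorem 5, and Appendix C proves the lower bounds.

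## 2 Preliminaries

### 2.1 Problem formulation

**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and a tilde hides factors polylogarithmic in the argument. Throughout, $\varepsilon,\delta\in(0,1/2)$. We make the usual measurability assumptions.

**Families and slices.** The parameter space is $\Theta=\Theta_1\times\dots\times\Theta_n$. Each *family* $\Theta_i$ is an arbitrary set and may describe several parameters. The random seed of the configured algorithm is treated as part of the instance. For a sample $S$, let $\hat l_S(\theta)=\frac1{|S|}\sum_{I\in S}u(\theta,I)$.

Let $N_i(\theta)$ be the set of configurations that agree with $\theta$ outside family $i$, and let $N(\theta)=\bigcup_iN_i(\theta)$. A *slice* is a function class $\{u(\theta',\cdot):\theta'\in N_i(\theta)\}$. All our assumptions concern individual slices.

**Definition 2** (Local optimality)**.** A configuration $\theta$ is *$\varepsilon$-locally optimal* if $l(\theta)\le l(\theta')+\varepsilon$ for every $\theta'\in N(\theta)$.

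### 2.2 Complexity of a slice

**Definition 3.** The *pattern* of a function $f$ on pairs $(I_1,r_1),\dots,(I_b,r_b)$ is the vector $(\mathbf 1\{f(I_j)>r_j\})_{j\in[b]}$. The *pseudo-dimension* of a class $\mathcal F$ is the largest $b$ for which $\mathcal F$ has all $2^b$ patterns on some $b$ pairs. Its *Rademacher complexity* on $I_1,\dots,I_s$ is $\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1s\sum_j\sigma_jf(I_j)$, where the $\sigma_j$ are independent uniform signs.

Let $\Pi(b)$ be the largest number of patterns of any slice on any $b$ pairs. If all slices have pseudo-dimension at most $d$, where $d\ge1$, Sauer's lemma gives $\Pi(b)\le(eb/d)^d$ for $b\ge d$.

We say that slices have *$K$ pieces* if each $\Theta_i$ is an interval and, for every instance, the cost along each slice is constant on each of at most $K$ subintervals partitioning $\Theta_i$. The subintervals may depend arbitrarily on the instance and on the other parameters. In this case $\Pi(b)\le Kb$.

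## 3 Generalization Guarantees

### 3.1 Configuration by sampling

**The Gibbs configurator.** Fix a probability measure $\nu$ on $\Theta$ and a temperature $\tau$. The Gibbs configurator returns $\tilde\theta$ with density proportional to $\exp(-\hat l_S(\theta)/\tau)$ with respect to $\nu$. This suffices for discrete families. For continuous families, the improving values may have arbitrarily small measure, so Algorithm 1 first builds a finite search space from data.

**Candidates.** A *batch* $B$ consists of $b$ independent pairs $(I,r)$, where $I\sim\mathcal D$ and $r$ is independently uniform on $[0,1]$. For each family $i$ and each pattern that the slice $N_i(\theta)$ has on $B$, choose one configuration in $N_i(\theta)$ with that pattern, by a fixed rule. Let $C(\theta,B)$ be the set of chosen configurations. For piecewise-constant costs, this amounts to enumerating the pieces of one parameter at a time.

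**Algorithm 1** A configurator for several families.

**Input:** A default configuration $\theta_0$ and $m=s+Hb$ instances.

1. Split the instances into a training set $S$ of size $s$ and batches $B_0,\dots,B_{H-1}$.
2. Create a root node labeled $\theta_0$. Write $\theta_v$ for the label of a node $v$ and $|v|$ for its depth.
3. **for** $j=0,\dots,H-1$: give each node $v$ of depth $j$ one child for every label in $C(\theta_v,B_j)$.
4. Draw a node $v$ with probability proportional to $W(v)=\exp\big(-(\hat l_S(\theta_v)+\alpha|v|)/\tau\big)$.
5. **return** $\tilde\theta=\theta_v$.

**Settings.** Let $\alpha=\varepsilon/4$. Put $d_\alpha=d\log(16/\alpha)$ for slices of pseudo-dimension at most $d$, and $d_\alpha=\log(16K/\alpha)$ for slices with $K$ pieces. Set

$$H=\Big\lceil\frac4\alpha\Big\rceil,\qquad b=\Big\lceil\frac5\alpha\Big(d_\alpha+\log\frac{8H}\delta\Big)\Big\rceil,\qquad \Gamma=ne^{d_\alpha+\alpha b/8},$$

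$$s=\Big\lceil\frac1{\alpha^2}\log\frac{4\Gamma}\delta\Big\rceil,\qquad \tau=\frac1{2\alpha s}.$$

### 3.2 The main theorems

The first bound makes no assumption on the cost function beyond $u\in[0,1]$.

**Theorem 4.** *Run the Gibbs configurator on $m$ instances with $\tau=1/(\varepsilon m)$. Let $R$ be any Markov kernel that preserves $\nu$ and does not depend on the sample, and let $\theta'\sim R(\tilde\theta,\cdot)$. Then*

$$\Pr\big[l(\theta')\le l(\tilde\theta)-\varepsilon\big]\le e^{-m\varepsilon^2/2}.$$

*In particular, if every family has at most $K$ values and $\nu$ is uniform, then $\tilde\theta$ is $\varepsilon$-locally optimal with probability at least $1-\delta$ whenever $m\ge2\log(nK/\delta)/\varepsilon^2$.*

**Theorem 5.** *Suppose every slice has pseudo-dimension at most $d$. Algorithm 1 uses*

$$m=O\left(\frac{d\log(1/\varepsilon)+\log(n/\delta)}{\varepsilon^2}\right)$$

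*instances. With probability at least $1-\delta$, its output is $\varepsilon$-locally optimal and satisfies $l(\tilde\theta)\le l(\theta_0)+\varepsilon$. For slices with $K$ pieces, the same holds with $m=O\big(\varepsilon^{-2}\log\frac{nK}{\varepsilon\delta}\big)$.*

**Remark 6.** Four points help to interpret these bounds.

- The failure probability $nKe^{-m\varepsilon^2/2}$ is exactly what Hoeffding's inequality and a union bound give for choosing among $nK$ candidates *fixed in advance*. Here the candidates surround a point selected from as many as $K^n$ using the same data.
- In the setting of [1], we may take $\nu$ uniform on $[0,1]^n$ and let $R$ be their Gaussian proposal, with moves out of the cube rejected. Theorem 4 then says that one more proposal is exponentially unlikely to improve the true loss by $\varepsilon$.
- A positive temperature is introduced in [1] to ease the analysis. Here it saves exponentially many instances. Take $n$ binary parameters and $I=(j,y)$ uniform on $[n-1]\times\{0,1\}$. Let the cost be $1/3$ if $\theta_n=0$, and $\mathbf 1\{\theta_j\ne y\}$ otherwise. For $m\le(n-1)/4$, the expected fraction of instances that repeat an earlier index is at most $1/8$. So with probability at least $1/2$, some configuration has training loss at most $1/4$. The empirical minimizer then has $\theta_n=1$, and flipping $\theta_n$ gains $1/6$. Theorem 4 needs only $O(\log n)$ instances at constant accuracy.
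- The bounds count instances, not running time. The tree has $\Gamma^{O(1/\varepsilon)}$ nodes, which is polynomial in $n$ but exponential in $1/\varepsilon$. The hill-climbing methods of Table 1 examine only $O(1/\varepsilon)$ neighborhoods.

*Proof sketch of Theorem 5.* The full proof is in Appendix B.

**Step 1: Bounding the depth.** The penalty outweighs the growth of the tree, so the sampled node is unlikely to lie on the last level.

**Step 2: Comparing nodes by their true loss.** On average over $S$, a node with a child better by $3\alpha$ is much less likely than that child. Distinct nodes have distinct children, so such nodes have small total probability. A similar comparison with the root gives the bound against $\theta_0$.

**Step 3: Missed improvements.** A batch rarely misses an improvement at a given node. Relative weights within level $j$ do not depend on $B_j$, so the same holds at a node sampled from that level.

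**Step 4: Putting things together.** Outside these events, the output is locally optimal. The $O(1/\varepsilon)$ batches have size $\tilde O(d/\varepsilon)$ each, which matches the size of the training set. □

### 3.3 Lower bounds

**Theorem 7.**

1. *For every $m$, there is a cost function with $n=2$ and all slices of pseudo-dimension at most $1$ with the following property. For every configurator using $m$ instances, there is a distribution on which $l(\tilde\theta)\ge\min_\theta l(\theta)+1/8$ with probability at least $1/7$.*
2. *Let $\varepsilon$ and $\delta$ be below a sufficiently small absolute constant. In the worst case, finding an $\varepsilon$-locally optimal configuration with probability $1-\delta$ requires $\Omega((d+\log(n/\delta))/\varepsilon^2)$ instances for slices of pseudo-dimension at most $d$. It requires $\Omega(\log(nK/\delta)/\varepsilon^2)$ instances for $K\ge2$ values or pieces.*

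Thus the discrete bound of Theorem 4 is optimal up to a constant. So is the bound for $K$ pieces whenever $nK/\delta\ge1/\varepsilon$. The last theorem shows that pseudo-dimension cannot be replaced by Rademacher complexity.

**Theorem 8.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $\varepsilon\le1/3600$, some cost function with $n=2$ has both of the following properties.*

1. *For every $s$, every slice has Rademacher complexity at most $C\sqrt{d/s}$ on any $s$ instances.*
2. *For every configurator using at most $cd/\varepsilon^3$ instances, there is a distribution on which its output fails to be $\varepsilon$-locally optimal with probability at least $0.9$.*

*The configurator may know $u$, inspect the instances and use unlimited computation. Conversely, for any $n$, property 1 implies that $O\big(\varepsilon^{-3}(d+\log\frac n{\varepsilon\delta})\big)$ instances suffice.*

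## 4 Conclusion and Future Research

Pseudo-dimension bounds for separate parameter families can be made to hold at one common configuration, at nearly the cost of a single bound. Rademacher bounds can cost an extra factor $1/\varepsilon$, and neither kind implies global optimality.

We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 5 is necessary. Nor have we determined the rate for slices whose metric entropy grows polynomially in the inverse accuracy. Finally, our configurators evaluate very many configurations. It would be useful to know when a random forest surrogate, as in [1], can replace most of these evaluations while keeping the guarantee of Theorem 4.

## A Technical Lemmas

### A.1 The averaged Gibbs distribution

**Lemma 9** (Bounded differences [23, Section 6.1])**.** *If a function $f$ of $s$ independent variables changes by at most $c$ when one variable is replaced, then $\mathbb E\,e^f\le\exp(\mathbb Ef+sc^2/8)$.*

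**Lemma 10.** *Let $\nu$ be a probability measure on a set $V$, and let $u(v,\cdot)$ take values in $[0,1]$ for each $v\in V$. For $S\sim\mathcal D^s$, define*

$$p_S(v)=\frac{e^{-\hat l_S(v)/\tau}}{Z_S},\qquad Z_S=\int e^{-\hat l_S/\tau}\,d\nu,\qquad \bar p(v)=\mathbb E_S\,p_S(v).$$

*Then, for all $v,v'\in V$,*

$$\bar p(v)\le\exp\left(\frac{l(v')-l(v)}\tau+\frac1{2s\tau^2}\right)\bar p(v').$$

*Proof.* Replacing one instance changes $\hat l_S$ by at most $1/s$ everywhere. It therefore changes $\log Z_S$ by at most $1/(s\tau)$, and $\log p_S(v)$ by at most $2/(s\tau)$. Lemma 9 and Jensen's inequality give, respectively,

$$\log\bar p(v)\le-\frac{l(v)}\tau-\mathbb E\log Z_S+\frac1{2s\tau^2},\qquad \log\bar p(v')\ge-\frac{l(v')}\tau-\mathbb E\log Z_S.$$

Subtracting cancels $\mathbb E\log Z_S$, the only term that depends on the rest of the space. □

*Proof of Theorem 4.* The unconditional density of $\tilde\theta$ is $\bar p$. With $s=m$ and $\tau=1/(\varepsilon m)$, Lemma 10 gives $\bar p(\theta)\le e^{-m\varepsilon^2/2}\bar p(\theta')$ whenever $l(\theta')\le l(\theta)-\varepsilon$. The probability in question is therefore at most

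$$e^{-m\varepsilon^2/2}\iint\bar p(\theta')\,R(\theta,d\theta')\,\nu(d\theta)=e^{-m\varepsilon^2/2}\int\bar p\,d\nu=e^{-m\varepsilon^2/2}.$$

For the second claim, identify each family with a cyclic group. Adding a fixed nonzero element to one coordinate preserves the uniform measure. There are fewer than $nK$ such maps, and together they send $\tilde\theta$ to every other member of $N(\tilde\theta)$. Take a union bound over them. □

### A.2 Candidates from a batch

**Lemma 11** (Net theorem [24])**.** *Suppose a class of sets has at most $\Pi(2b)$ traces on any $2b$ points, and $b\ge8/\alpha$. The probability that some set in the class has measure greater than $\alpha$ and contains none of $b$ independent samples is at most $\kappa:=2\Pi(2b)2^{-\alpha b/2}$.*

**Lemma 12.** *Fix $\theta$ and $\theta^*\in N(\theta)$, and let $b\ge8/\alpha$. With probability at least $1-\kappa$, the set $C(\theta,B)$ contains some $\theta'$ with $l(\theta')\le l(\theta^*)+\alpha$.*

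*Proof.* Suppose $\theta^*\in N_i(\theta)$. For $\theta'\in N_i(\theta)$, consider the set of pairs $(I,r)$ on which $\mathbf 1\{u(\theta',I)>r\}$ and $\mathbf 1\{u(\theta^*,I)>r\}$ differ. Its measure is $\mathbb E|u(\theta',I)-u(\theta^*,I)|$. These sets have at most $\Pi(2b)$ traces on any $2b$ pairs. For the candidate chosen with the same pattern as $\theta^*$, the set misses $B$. By Lemma 11, its measure is at most $\alpha$ except with probability $\kappa$. □

## B Proof of Theorem 5

### B.1 Step 0: Notation preparations

Write $l(v)=l(\theta_v)$, and let $\tilde v$ be the sampled node. The inequality $\log y\le y-1$ gives

$$d\log\frac{2eb}d\le\frac{\alpha b}8+d\log\frac{16}\alpha,\qquad \log(2Kb)\le\frac{\alpha b}8+\log\frac{16K}\alpha.$$

Under either assumption, then, $\log\Pi(2b)\le d_\alpha+\alpha b/8$. Hence each node has at most $n\Pi(b)\le\Gamma$ children. Moreover, $b\ge8/\alpha$, and since $\frac{\log2}2-\frac18\ge\frac15$,

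$$\kappa\le2e^{d_\alpha-\alpha b/5}\le\frac\delta{4H}.\tag{1}$$

Put $\lambda=\alpha/\tau=2\alpha^2s$, which also equals $1/(2s\tau^2)$. The choice of $s$ gives $e^{-\lambda/2}\le\delta/(4\Gamma)$, so

$$e^{-\lambda}\le\delta/4,\qquad \Gamma e^{-\lambda}\le e^{-\lambda/2}\le1/2.\tag{2}$$

### B.2 Step 1: Bounding the depth

**Lemma 13.** $\Pr[|\tilde v|=H]\le\delta/4$.

*Proof.* There are at most $\Gamma^H$ nodes of depth $H$, each of weight at most $e^{-\lambda H}$. The root has weight at least $e^{-1/\tau}=e^{-\lambda/\alpha}$. By (2) and $H\ge4/\alpha$, the probability is at most

$$e^{-\lambda H/2+\lambda/\alpha}\le e^{-\lambda/\alpha}\le\delta/4.\qquad\square$$

### B.3 Step 2: Comparing nodes by their true loss

Call a node $v$ *improvable* if it has a child $v'$ with $l(v')\le l(v)-3\alpha$.

**Lemma 14.** *We have $\Pr[\tilde v\text{ is improvable}]\le\delta/4$ and $\Pr[l(\tilde v)>l(\theta_0)+\varepsilon]\le\delta/4$.*

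*Proof.* Condition on all the batches. The tree is now fixed, and $S$ still has law $\mathcal D^s$. Let $\bar\pi(v)$ be the conditional probability that $\tilde v=v$. Lemma 10, applied to the nodes with $\nu(v)\propto e^{-\lambda|v|}$, gives

$$\bar\pi(v)\le\exp\left(\lambda\Big[\frac{l(v')-l(v)}\alpha+|v'|-|v|+1\Big]\right)\bar\pi(v')\tag{3}$$

for all nodes $v,v'$.

For each improvable $v$, choose a child $v'$ witnessing this. Then (3) gives $\bar\pi(v)\le e^{-\lambda}\bar\pi(v')$. The chosen children are distinct, so summing over $v$ gives at most $e^{-\lambda}\le\delta/4$.

If $l(v)>l(\theta_0)+4\alpha$, then $|v|\ge1$. Taking $v'$ to be the root in (3) gives $\bar\pi(v)\le e^{-3\lambda}e^{-\lambda|v|}$. By (2), the sum over these nodes is at most $e^{-3\lambda}\sum_{j\ge1}(\Gamma e^{-\lambda})^j\le\delta/4$. □

### B.4 Step 3: Missed improvements

Call a node of depth less than $H$ *missed* if it is not improvable and its label is not $\varepsilon$-locally optimal.

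**Lemma 15.** $\Pr[\tilde v\text{ is missed}]\le\delta/4$.

*Proof.* Fix $j<H$ and condition on $S,B_0,\dots,B_{j-1}$. This determines the nodes of depth $j$ and their relative weights

$$q(v)=\frac{W(v)}{\sum_{|z|=j}W(z)}.$$

Whatever the remaining batches are, the algorithm selects $v$ with probability at most $q(v)$.

Consider a node $v$ of depth $j$ whose label is not $\varepsilon$-locally optimal. Fix $\theta^*\in N(\theta_v)$ with $l(\theta^*)<l(v)-4\alpha$. The batch $B_j$ is independent of everything conditioned on. By Lemma 12, $v$ is improvable except with probability $\kappa$. Therefore, under the conditioning,

$$\Pr[|\tilde v|=j,\ \tilde v\text{ is missed}]\le\sum_{|v|=j}q(v)\Pr[v\text{ is missed}]\le\kappa.$$

Remove the conditioning, sum over $j<H$ and apply (1). □

### B.5 Step 4: Putting things together

By Lemmas 13–15, with probability at least $1-\delta$, the node $\tilde v$ has depth less than $H$, is neither improvable nor missed, and satisfies $l(\tilde v)\le l(\theta_0)+\varepsilon$. Its label is then $\varepsilon$-locally optimal.

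Since $\log H=O(d_\alpha)$, we have $\alpha b=O(d_\alpha+\log(1/\delta))$ and $\log\Gamma=O(d_\alpha+\log(n/\delta))$. Thus

$$m=s+Hb=O\left(\frac{d_\alpha+\log(n/\delta)}{\varepsilon^2}\right).$$

The two values of $d_\alpha$ give the two stated bounds. □

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 7

Consider learning a labeling $h\in\{0,1\}^r$ from instances $(j,y)\in[r]\times\{0,1\}$, with cost $\mathbf 1\{h_j\ne y\}$. We use two facts [25, Theorems 5.1 and 6.8]. Their proofs average over distributions, so they also cover randomized learners.

- If $r>2m$, then for every learner there is a distribution with optimal loss $0$ on which the learner's loss is at least $1/8$ with probability at least $1/7$.
- For sufficiently small $\varepsilon$ and $\delta$, excess loss at most $\varepsilon$ with probability $1-\delta$ requires $\Omega((r+\log(1/\delta))/\varepsilon^2)$ instances.

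For part 1, let $\Theta_1=\Theta_2=\{0,1\}^{2m+1}$. Give $(h,h')$ the cost of $h$ if $h=h'$, and cost $1$ otherwise. Each slice contains two functions, so its pseudo-dimension is at most $1$. The first fact proves the claim.

For part 2, first let $\Theta_1=\{0,1\}^r$ and let the other families have no effect. Local optimality is then global optimality. Apply the second fact with $r=d$ or $r=\lfloor\log_2K\rfloor$.

Next, let $r=\lfloor\log_2(n+1)\rfloor$. Use one binary parameter $\theta_a$ for each nonzero $a\in\mathbb F_2^r$, and give $\theta$ the cost of the labeling $\sum_a\theta_aa\in\mathbb F_2^r$. Each slice contains at most two functions. Every other labeling is one flip away, so local optimality is again global optimality, and the second fact applies.

The larger of the two bounds proves part 2. A family with $K$ values can be encoded as one real parameter with $K$ pieces. □

### C.2 Two families can simulate any neighborhoods

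Let $V$ be a finite set with costs $u(v,I)\in[0,1]$, and give each $v$ a set $\mathcal N(v)\subseteq V$ containing $v$. For $\varepsilon\le1/8$, define a cost on $V\times V$ by

$$U((v,v'),I)=\begin{cases}\frac12u(v',I)+2\varepsilon\mathbf 1\{v\ne v'\}&\text{if }v'\in\mathcal N(v),\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 16.** *Every $\varepsilon$-locally optimal configuration for $U$ has the form $(v,v)$, where $l(v)\le l(z)+6\varepsilon$ for all $z\in\mathcal N(v)$. Here $l$ is the loss of $u$.*

*Proof.* If $v\ne v'$, moving from $(v,v')$ to $(v',v')$ gains at least $2\varepsilon$. Comparing $(v,v)$ with $(v,z)$ gives $\frac12l(v)\le\frac12l(z)+3\varepsilon$. □

### C.3 Proof of Theorem 8

**The upper bound.** In each round, draw $O(\varepsilon^{-2}(d+\log\frac n{\varepsilon\delta}))$ fresh instances. By symmetrization and Lemma 9, the empirical loss is within $\varepsilon/8$ of $l$ throughout the current neighborhood, except with probability $\varepsilon\delta/5$. Move to a neighbor that is empirically better by more than $\varepsilon/2$, and stop if there is none. When the estimates are accurate, each move gains at least $\varepsilon/4$. The search then ends within $5/\varepsilon$ rounds at an $\varepsilon$-locally optimal configuration.

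For the lower bound, we force the configurator to estimate about $1/\varepsilon$ hidden directions in sequence. A good estimate singles out about $d/\varepsilon^2$ training instances, which carry no information about the directions further on.

**The cost function.** Put

$$\gamma=12\varepsilon,\qquad k=\Big\lfloor\frac1{12\gamma}\Big\rfloor\ge25,\qquad\rho=\frac\gamma{\sqrt d}.$$

Let $m$ be the largest integer strictly below $k/(200\rho^2)$, and let $\zeta=1/(60m)$. Since $m=\Omega(d/\varepsilon^3)$, it suffices to defeat configurators with exactly $m$ instances.

We choose dimensions $M_0,\dots,M_{k-1}$ below. Let $\mathcal W_j$ be a finite $1/8$-net of the unit sphere of $\mathbb R^{M_j}$, consisting of unit vectors. Let $V$ be a tree of depth $k$ in which each node $v$ of depth $j<k$ has a child $(v;c,w)$ for every $c\in\zeta\mathbb Z\cap[-1,1]$ and $w\in\mathcal W_j$. Let $\mathcal N(v)$ consist of $v$, its children and the root.

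An instance is a collection $I=(x_v)$, with one vector $x_v\in\mathbb R^{M_{|v|}}$ for each internal node. Let $\bar x_v$ be the projection of $x_v$ onto the ball of radius $2$. We define scores and survival recursively.

- At the root, the *score* is $y_{\rm root}(I)=0$, and every instance is *alive*.
- At $v'=(v;c,w)$, the score is $y_{v'}(I)=\langle w,\bar x_v\rangle$. The instance is alive at $v'$ if it is alive at $v$ and $|y_v(I)-c|\le\zeta$.

Let $\psi(t)=\min\{1,\max\{0,t\}\}$. For a node $v$ with root path $v_0,\dots,v_{|v|}$, put

$$F_v(I)=\frac12+\gamma\sum_{j=1}^{|v|}\Big(1-4\psi\big(y_{v_j}(I)/\rho\big)\Big)\in\Big[\frac14,\frac7{12}\Big].$$

Set $u(v,I)=F_v(I)$ if $I$ is alive at $v$, and $u(v,I)=1$ otherwise. The cost function in the theorem is the associated $U$ from Appendix C.2.

**Rademacher complexity.** We use the following standard facts about Rademacher complexity on $s$ points [23, 25].

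- It is unchanged by adding a fixed function, and is subadditive under sums of classes.
- Composition with an $L$-Lipschitz function multiplies it by at most $L$.
- It is at most $2/\sqrt s$ for unit linear functionals on the ball of radius $2$.
- It is $O(1/\sqrt s)$ for indicator classes of bounded VC dimension.
- For a union of a bounded number of $[0,1]$-valued classes, it exceeds the largest individual complexity by $O(1/\sqrt s)$.

The cost of a child $(v;c,w)$ is

$$\min\Big\{1,\ \chi_c(I)+F_v(I)+\gamma-4\gamma\psi\big(\langle w,\bar x_v\rangle/\rho\big)\Big\},$$

where $\chi_c$ indicates that $I$ is not alive at the child. The functions $\chi_c$ are determined by intervals of the fixed statistic $y_v$, so they have VC dimension at most $2$. The children's costs therefore have complexity at most

$$O(1/\sqrt s)+\frac{8\gamma}{\rho\sqrt s}=O(\sqrt{d/s}).$$

A slice of $U$ with its first coordinate fixed consists of an affine image of this class and at most three more functions. A slice with its second coordinate fixed contains at most three functions. This proves property 1.

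**The distributions.** Let $G_j$ be the centered Gaussian law on $\mathbb R^{M_j}$ with covariance $\mathrm{Id}/M_j$. For every internal node, independently draw a hidden vector $\mu_v\sim G_{|v|}$. Given $\mu$, generate an instance of $\mathcal D_\mu$ from the root downward by

$$x_v=\rho\,\mu_v\mathbf 1\{I\text{ is alive at }v\}+\xi_v,$$

with independent $\xi_v\sim G_{|v|}$. This is well defined because survival at $v$ depends only on vectors at strict ancestors of $v$. Superscripts $i\in[m]$ will index the training instances.

Fix a small tolerance $\iota\le\zeta/2$. We write $o(1)$ for quantities that tend to zero with $\iota$, uniformly over nodes and configurators, when $\varepsilon$ and $d$ are fixed. Choose $M_0,M_1,\dots$ in this order, each large enough for the following two properties.

(a) For a fixed unit vector $w$ and $\xi\sim G_j$, we have $\|\xi\|\le1+\iota$ and $|\langle w,\xi\rangle|\le\iota$, except with probability $\iota$.

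(b) Except with probability $\iota$, every node $z$ of depth $j$ satisfies $\big|\|\mu_z\|-1\big|\le\iota$ and $\big\|\sum_{i\in A}\xi_z^i\big\|\le\sqrt{|A|}+\iota$ for all $A\subseteq[m]$.

Both follow from concentration of Gaussian norms and a union bound. For (b), note that the number of nodes of depth $j$ depends only on $M_0,\dots,M_{j-1}$.

**What the sample reveals.** Let $A(z)\subseteq[m]$ be the set of training instances alive at $z$. It is a function of the sample. The likelihood of $\mu$ thus factors over nodes, and the Gaussian posterior formula gives

$$\mu_z=\frac\rho{1+\rho^2|A(z)|}\sum_{i\in A(z)}x_z^i+e_z.$$

Conditionally on the sample, $e_z$ is centered Gaussian with covariance at most $\mathrm{Id}/M_{|z|}$. Substituting $x_z^i=\rho\mu_z+\xi_z^i$ yields

$$\mu_z=\rho\sum_{i\in A(z)}\xi_z^i+\big(1+\rho^2|A(z)|\big)e_z.\tag{4}$$

Let $v$ be the first coordinate of the configurator's output. Write its root path as $v_j=(v_{j-1};c_j,w_j)$, and put

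$$t_0=0,\qquad t_j=\langle w_j,\mu_{v_{j-1}}\rangle,\qquad A_j=A(v_j).$$

The output is conditionally independent of $\mu$ given the sample. Hence, by (a), all edges of the path satisfy $|\langle w_j,e_{v_{j-1}}\rangle|\le\iota$ except with probability $k\iota$. Assume this event and all the events in (b). Together they have probability at least $1-2k\iota$. Then (4) gives

$$t_j=\rho\sum_{i\in A_{j-1}}\langle w_j,\xi^i_{v_{j-1}}\rangle+o(1).\tag{5}$$

**What local optimality requires.** Suppose that the output is $\varepsilon$-locally optimal. By Lemma 16, neither the root nor any child improves on $v$ by more than $\gamma/2$. In particular, $l(v)\le\frac12+\frac\gamma2$. Living instances cost at least $1/4$ and the others cost $1$. A fresh instance is therefore alive at $v$ with probability greater than $1/2$.

Call a fresh instance *typical* for a path if, on each edge, the noise at the parent satisfies (a) with the unit vector of that edge. This has probability $1-o(1)$. A typical instance that is alive at $v_{j-1}$ has $\|x_{v_{j-1}}\|\le2$, so its score at $v_j$ is within $\iota$ of $\rho t_j$. We draw three consequences.

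First, $|v|=k$. Otherwise, choose a child $(v;c,w)$ with $|c-\rho t_{|v|}|\le\zeta/2$ and $\langle w,\mu_v\rangle\ge3/4$. An instance that is typical for the extended path and alive at $v$ stays alive, and its cost falls by at least $2\gamma-o(1)$. Instances not alive at $v$ keep cost $1$. The child thus gains at least $\gamma-o(1)>\gamma/2$, a contradiction.

Second, a typical instance costs either $1$ or $\frac12+\gamma\sum_{j=1}^k(1-4\psi(t_j))+o(1)$, and the latter is smaller. Comparing with $l(v)\le\frac12+\frac\gamma2$ gives $\sum_{j=1}^k(1-4\psi(t_j))\le1$. Hence

$$\sum_{j=1}^{k-1}\psi(t_j)\ge\frac{k-1}4-1\ge\frac k5.\tag{6}$$

Third, some typical instance is alive at $v$. It passes every survival test on the path, so

$$|c_{j+1}-\rho t_j|\le2\zeta\qquad(1\le j\le k-1).\tag{7}$$

**Counting the lost instances.** Fix $1\le j\le k-1$. A training instance $i\in A_{j+1}$ is alive at $v_{j-1}$, and by (b) its vector there has norm at most $2$. Its score at $v_j$ is therefore $\rho t_j+\langle w_j,\xi^i_{v_{j-1}}\rangle$, and this lies within $\zeta$ of $c_{j+1}$. By (7), $|\langle w_j,\xi^i_{v_{j-1}}\rangle|\le3\zeta$.

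These instances contribute at most $3\rho\zeta m\le1/20$ to (5). Bounding the remaining terms by (b), we obtain, for small $\iota$,

$$\psi(t_j)\le\rho\sqrt{|A_{j-1}\setminus A_{j+1}|}+\frac1{10}.$$

The sets $A_j$ are decreasing, so $\sum_{j=1}^{k-1}|A_{j-1}\setminus A_{j+1}|\le2m$. By (6) and the Cauchy–Schwarz inequality,

$$\frac k5\le\rho\sqrt{2km}+\frac k{10}.$$

This implies $m\ge k/(200\rho^2)$, contrary to the choice of $m$.

For small enough $\iota$, the output therefore fails to be $\varepsilon$-locally optimal with probability at least $1-2k\iota\ge0.9$, averaged over $\mu$. Some $\mathcal D_\mu$ attains at least this failure probability, which proves property 2. □
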